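# The Clairvoyant Traveler: Instance-Optimal Movement Costs for Bayesian Optimization with the Standard Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, function by function and up to constants, how far a Bayesian Optimization policy must travel in $[0,1]^d$ when movement is measured by a norm. Let $\Lambda(f,\epsilon)$ be the length of a shortest path that passes within $(\max f-f(x)+\epsilon)^{1/\nu}$ of every design $x$. Consider a Matérn kernel of non-integer smoothness $\nu<3$, which includes $\nu=1/2,\,3/2,\,5/2$. We give a policy with expected regret at most $\epsilon T$ on an RKHS ball and expected movement $O(1+\Lambda(f,\epsilon))$ on each function in it. Here $\epsilon$ may be as small as the minimax rate, up to logarithms. Conversely, on every $f$ in the ball of half the radius, every policy with this regret guarantee moves $\Omega(\Lambda(f,\epsilon))-1$, even if it was designed for $f$. When the goal is an $\epsilon$-optimal final design, the characterization also holds for all irrational $\nu$. For that goal and the remaining non-integer $\nu$, it holds against competitors that are reliable on a larger ball. Constants depend on the dimension, and computation is not counted.

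## 1 Introduction

Bayesian Optimization (BO) looks for the maximum of an unknown function through a sequence of noisy experiments. When the experiments are run by a vehicle, a drilling rig or a slowly adjusting reactor, the distance between consecutive designs is a cost of its own.

Chen and Al Kontar (2024) control this cost by choosing designs in batches and visiting each batch along a traveling salesman path. This keeps near-optimal regret with total movement $\tilde O(T^{1-1/d})$. They point out that the movement one really needs depends on the function: a single peak calls for little, and a flat function for a great deal. They close by asking for movement that depends less on the dimension.

This paper identifies the movement that each function requires. A design $x$ with gap $\Delta(x)$ could hide the optimum under a bump of width about $(\Delta(x)+\epsilon)^{1/\nu}$, so a reliable traveler must come that close to it. Let $\Lambda(f,\epsilon)$ be the length of a shortest path that does so for all $x$. Drawing this path requires knowing $f$. We show that a traveler who does not know $f$ can match its length up to constants.

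Touring the surviving designs once per accuracy level does not achieve this, for two reasons. First, on a ridge of maximizers each level costs the full length of the ridge, whereas $\Lambda$ may pay for it once. The traveler has to follow the ridge and rule out its surroundings by extrapolation. Second, ruling out a design requires knowing the optimal value, and a binary search for that value would repeat the walk many times.

Our contributions, all for non-integer $\nu$, are the following.

1. We prove a movement lower bound for every function in the half ball and every reliable randomized policy (Theorem 4).
2. We show that the constant in front of the radii does not affect the order of $1+\Lambda$ when $\nu<3$ or $\nu$ is irrational (Theorem 6).
3. For these $\nu$ we match the lower bound up to constants when the goal is a good final design. For $\nu<3$ we match it while also keeping near-minimax cumulative regret (Theorem 10 and Corollary 11).
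4. For the Matérn-5/2 kernel and functions with quadratic growth away from their maximizers, near-minimax regret is compatible with *bounded* total movement exactly when the maximizers lie on a curve of finite length. This holds in every dimension (Section 6).

## 2 Related Work

**BO with Movement Costs.** Path-aware heuristics include those of Folch et al. (2022) and Sântejudean and Buşoniu (2023). Calandriello et al. (2022) switch designs only $\tilde O(\gamma_T)$ times, where $\gamma_T$ is the information gain. Choi et al. (2026) also bound travel through switches. Koren et al. (2017) obtain minimax rates for adversarial bandits with metric costs. These guarantees are worst-case. We know of no published movement bound for kernel bandits that is matched on individual functions.

**Instance-Dependent Bounds.** The number of evaluations needed to certify a Lipschitz optimum is an integral of the gap function (Bachoc et al., 2021; Zhao, 2026). Instance-dependent regret is described by similar sums over level sets (Shekhar and Javidi, 2022; Potfer and Perchet, 2026). For smooth functions, the analogous sum gives the wrong order for movement (Section 6). We use the bump perturbations of Scarlett et al. (2017), and local polynomial elimination as in Wang et al. (2018).

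**Online Exploration.** Our sweep adapts the Blocking rule of Kalyanasundaram and Pruhs (1994) and Megow et al. (2012). Its connection with light spanners is due to Baligács et al. (2023). Graph exploration now has a constant-competitive algorithm (Baligács et al., 2026), but there every vertex must be visited. Here, the points worth visiting depend on an unknown optimal value. That difficulty appears on trees as explorable heap selection (Karp et al., 1986), for which Borst et al. (2022) obtain overhead $O(\log^3 n)$. We borrow random pivots from them and from Chan (1999).

## 3 Setting the Stage

### 3.1 Problem Setup

Let $M=[0,1]^d$ with $d\ge2$. Distances, lengths and closed balls $\mathcal B(x,r)$ refer to the maximum norm $\|\cdot\|$. Other norms change only constants. We write $|\cdot|$ for the Euclidean norm of a vector, and $|\Gamma|$ for the length of a path.

The traveler starts at $x_0\in M$. In round $t$ it chooses $x_t\in M$ and observes $f(x_t)+\varepsilon_t$. The noise is i.i.d., centered and $R$-sub-Gaussian, and it may be zero. Policies may be randomized and know the horizon. With $f^*=\max_M f$ and $\Delta=f^*-f$, regret and movement are
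$$R_T=\sum_{t=1}^T\Delta(x_t),\qquad C_T=\sum_{t=1}^T\|x_t-x_{t-1}\|.$$

### 3.2 The Matérn Class

**Assumption 1.** The function $f$ lies in $\mathcal F_B$, the ball of known radius $B$ in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with non-integer smoothness $\nu>0$.

This space is the restriction to $M$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005). It therefore embeds in the Hölder space $C^\nu$. Its minimax regret under Gaussian noise is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li and Scarlett, 2022).

Let $P_uf$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ at $u$.

**Lemma 1.** *For $f\in\mathcal F_B$ there are numbers $\omega_r$, indexed by dyadic $r\le1$, such that $\sum_r\omega_r^2=O(1)$ and $|f(y)-P_uf(y)|\le\omega_rr^\nu$ whenever $\|y-u\|\le6r$.*

*Proof.* Extend $f$ to $\mathbb R^d$. Let $2^{-i\nu}\beta_i$ be the integral of $|\hat f|$ over the $i$th dyadic frequency shell, where shell $0$ is the unit ball. Cauchy–Schwarz gives $\sum\beta_i^2=O(1)$.

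The Taylor remainder of a complex exponential with phase $s$ is at most $2\min(|s|^{\lfloor\nu\rfloor},|s|^{\lceil\nu\rceil})$. So for $r=2^{-j}$ we may take $\omega_r=O(\sum_i\beta_i2^{-\gamma|i-j|})$, where $\gamma=\operatorname{dist}(\nu,\mathbb Z)>0$. Young's inequality finishes the proof. ∎

### 3.3 Reliable Policies and the Clairvoyant Length

**Definition 2.** A policy is *$\epsilon$-reliable on $\mathcal F_B$* if either $\mathbb E R_T\le\epsilon T$ for all $f\in\mathcal F_B$, or $\mathbb P(\Delta(x_T)\le\epsilon)\ge1/2$ for all $f\in\mathcal F_B$.

**Definition 3.** For $A>0$, the *clairvoyant length* is
$$\Lambda_A(f,\epsilon)=\inf\big\{|\Gamma|:\ A\operatorname{dist}(x,\Gamma)^\nu\le\Delta(x)+\epsilon\ \text{ for all }x\in M\big\},$$
where $\Gamma$ ranges over paths. We write $\Lambda=\Lambda_1$.

Projecting onto $M$ shows that we may take $\Gamma\subset M$. We call $\nu$ *regular* if it is irrational or lies in $(0,3)\setminus\{1,2\}$.

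### 3.4 Asymptotic Notations

Unless stated otherwise, constants in $O$, $\Omega$, $\Theta$ and $\asymp$ may depend on $d$, the kernel, $B$ and $R$. They do not depend on $f$, $T$ or $\epsilon$. A tilde hides powers of $\log T$.

## 4 A Framework: Scout First, Then Sweep

### 4.1 The Probe Model

A local polynomial fit describes a smooth function everywhere, with an error that grows with distance. We first isolate this feature.

Let $X\subset M$ be finite and let $g:X\to\mathbb R$ be unknown. *Probing* $u\in X$ requires going there. It returns a function $\hat g_u$, fixed in advance, such that
$$|\hat g_u(x)-g(x)|\le H\|x-u\|^\nu\qquad(x\in X).\tag{1}$$

Our procedures are *calls* on dyadic cubes $Q$, of side $\ell=\ell(Q)$. Boundary points are assigned so that subcubes partition $X\cap Q$. A call starts at the center of its cube, stays inside it, and halts once all of $X\cap Q$ has been probed. It can be paused, even in the middle of a move. The real traveler goes straight from probe to probe, which is never longer.

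Each call uses only its own probes and those of its subcalls. From them it forms the bounds
$$U(x)=\min_u\{\hat g_u(x)+H\|x-u\|^\nu\},\qquad L(x)=\max_u\{\hat g_u(x)-H\|x-u\|^\nu\}.$$
Its *level* is the maximum of $2U-L$ over the unprobed points of $X\cap Q$. The level is $-\infty$ if no such point exists, and otherwise it is $+\infty$ before the first probe. It never increases.

Let $\lambda_A(Q,t)$ be the least length of a path with
$$A\operatorname{dist}(x,\Gamma)^\nu\le(t-g(x))_+\qquad\text{for all }x\in X\cap Q.$$
Lemma 7 will fix a value of $A$. For that value, define the observable quantity $\hat\lambda(Q,t)$ in the same way, with $U$ in place of $g$. Both are continuous and nonincreasing in $t$. We allow $t=\pm\infty$ and set both to zero at $+\infty$.

If the level is at most $t$, then $(t-U)_+\ge\frac12(t-g)_+$ on $X\cap Q$. Hence
$$\hat\lambda(Q,t)\ge\lambda_A(Q,t)\ \text{ always},\qquad \hat\lambda(Q,t)\le\lambda_{2A}(Q,t)\ \text{ if the level is at most }t.\tag{2}$$

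### 4.2 Sweeping at a Given Threshold

> **Algorithm 1: Sweep$(Q,t)$**
>
> All points of $X\cap Q$ start *open*. Let $r(x)$ be the current distance from $x$ to the probed set. After probing $u$, close $u$, and close every $x$ with $\|x-u\|=r(x)$ and $\hat g_u(x)+3Hr(x)^\nu\le t$. An open $x$ is *blocked* if some open $z\in\mathcal B(x,2r(x))$ has $r(z)<r(x)$.
>
> 1. Probe any point and put it on a stack.
> 2. While the stack is nonempty, let $u$ be its top. If an open, unblocked $x$ has $\|x-u\|\le5r(x)$, go to $x$, probe it and push it. Otherwise pop $u$ and return to the new top.

A sweep *with cap $h$* is abandoned when its travel would exceed $2c_1h$, where $c_1$ is the constant of Lemma 7.

### 4.3 Finding the Threshold

Two mutually recursive procedures choose the thresholds. Each explores a few random subcubes recursively and uses the result to sweep the others. On a cube with at most one point of $X$, both simply probe that point.

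A *turn of length $q$* among several calls means going to the call of highest level and running it for travel $q$. The constants $n,k_0,\delta,\rho,\rho'$ depend only on $d$ and are chosen in Theorem 8. The number $n$ is a power of two, and $a_k=4^{dk^2}$.

> **Algorithm 2: Search$(Q)$**
>
> Split $Q$ into $n^{3d}$ equal children. For $W=\ell,2\ell,4\ell,\dots$, run the following round, with $h=W/n$ and with $I$ initially the set of all children.
>
> 1. Repeat $N=3d\log_2n$ times, as long as $|I|>n^2$:
>    - Pick $Q_i\in I$ uniformly, and run a new Search$(Q_i)$ for travel $\sqrt n\,\rho h$.
>    - Let $t$ be least such that this call has $\hat\lambda(Q_i,t)\le h$.
>    - Sweep each member of $I$ at $t$ with cap $h$. Remove those whose sweeps finish.
> 2. Draw independent multipliers $\xi_k$, uniform on $\{2,4,\dots,2^{k^2}\}$, for $k\ge k_0$. Start Refine$_{k_0}$ on the members of $I$. Give these calls $4^{d+2}\rho'W/\ell$ turns of length $\ell$.

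> **Algorithm 3: Refine$_k(Q)$**
>
> Split $Q$ into $a_k$ children of side $\ell'=4^{-k^2}\ell$. Put $q=a_{k+1}\ell'/\delta$ and $h=\xi_kq$. Make each child a *scout* independently with probability $\delta$, and attach one Search call to each scout. For $W=a_k\ell,2a_k\ell,\dots$, run the following round.
>
> 1. Give $\lceil\delta\rho W/\ell\rceil$ turns of length $\ell$, each among the scouts that have so far traveled less than $\rho h$.
> 2. Let $t$ be least such that $\sum_{\text{scouts}}\min\{\hat\lambda(Q_i,t),h\}\le\delta W$, using each scout's own data.
> 3. Sweep every child at $t$ with cap $h$.
> 4. On each child whose sweep was abandoned, start or resume Refine$_{k+1}$, with the same multipliers. Give these calls turns of length $q$ until all have level at most $t$.

Let $\theta=\max g$. The level of Search$(M)$ is at most $\theta$ exactly when it is at most $\max L$, since at such a level a maximizer of $g$ has $L=\theta$. So the traveler recognizes this moment. It then knows $\theta$, and it knows that $g\ge2U-\theta$ on $X$.

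### 4.4 BO with Successive Elimination

Let $F$ range over the $3^d$ faces of $M$, including $M$ itself. An *$s$-cell* is a closed dyadic cube of side $s$ in a face, of the same dimension as that face.

To probe an $s$-cell $S$, take a regular grid in $S$ with $\lceil\nu\rceil+1$ nodes per side. Evaluate each node $\lceil c_0s^{-2\nu}\log T\rceil$ times, and fit a polynomial $p_S$ of degree $\lfloor\nu\rfloor$ by least squares. This adds $O(s)$ travel. Later probes of $S$ reuse $p_S$.

We only use sides with $s^{-d}\le T$, and we may regard the noise for each cell as drawn in advance. For large $c_0$, with probability at least $1-T^{-2}$, every node average of every cell is within $s^\nu$ of its mean. Call this the *clean event*.

On the clean event, Lemma 1 shows that $p_S$ differs on $S$ by $O(s^\nu)$ from the Taylor polynomial at the center $u$ of $S$. The difference has degree less than $\nu$. So it is $O(r^\nu)$ at distance $r\ge s$, and its gradient is $O(s^{\nu-1})$ on $S$. Hence, for a constant $H_0\ge1$,
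$$|p_S(y)-f(y)|\le H_0\max(s,\|y-u\|)^\nu\ \text{ on }F,\qquad |\nabla_F(p_S-f)|\le H_0s^{\nu-1}\ \text{ on }S.\tag{3}$$
Here $\nabla_F$ is the gradient along $F$. All gradient conditions in this construction are dropped when $\nu<1$.

A *stage of side $s$* updates a family of candidate sets $E_F\subset F$ in three steps.

1. Let $X$ consist of the centers of the $s$-cells of each $F$ that meet $E_F$. Separate the faces by the maps $x\mapsto(x+2v_F)/5$, with distinct $v_F\in\{0,1,2\}^d$. Put $g(S)=\max_Sp_S$. Put $\hat g_S(S')=\max_{S'}p_S$ for cells of the same face, and $\hat g_S(S')=0$ otherwise.
2. Run Search$(M)$ until its level is at most $\theta=\max g$. Then probe all cells with $U\ge\theta-2H_0s^\nu$ along a shortest path.
3. The new candidates are the points $y$ of these cells with $p_S(y)\ge\theta-2H_0s^\nu$ and $|\nabla_Fp_S(y)|\le H_0s^{\nu-1}$.

On the clean event, (3) implies (1) with a constant $H$. Real distances are at most five times the distances in $X$.

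> **Algorithm 4: BO with target $\epsilon\le1$**
>
> Let $w=2^{-J}$ be the largest dyadic number with $8H_0w^\nu\le\epsilon$. Start from $E_F=F$. For $j=1,\dots,J$:
>
> 1. Update the candidates by a stage of side $2^{-j}$.
> 2. Attempt a *leap*. On a copy of the candidates, run three stages, of sides $2^{-j-\lceil i(J-j)/3\rceil}$ for $i=1,2,3$. Abandon the leap if its travel would exceed $2^{j(d-1)}$. If it finishes, stay at one of its candidates until round $T$.
>
> If no leap finishes, stay at one of the last candidates.

Every call halts even off the clean event, because for large $W$ its threshold is $-\infty$ and everything is probed. If no candidate remains, the policy stays where it is. The policy is cut off at round $T$.

## 5 Theoretical Results: Knowing the Function Saves Only a Constant

### 5.1 What Every Traveler Must Pay

**Theorem 4.** *There is $\kappa>0$, depending only on $d$ and the kernel, with the following property. If a policy with any horizon is $\epsilon$-reliable on $\mathcal F_B$, then for every $f\in\mathcal F_{B/2}$,*
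$$\Lambda_{\kappa B}(f,\epsilon)\le7\,(1+\mathbb E_fC_T).$$

*Proof.* Put $A_0=5^\nu\kappa B$ and $r(x)=((\Delta(x)+\epsilon)/A_0)^{1/\nu}$.

We first show that under $f$, each ball $\mathcal B(x,r(x))$ contains a design with probability at least $1/2$. This is trivial if $r=r(x)\ge1$. Otherwise, add to $f$ the bump $3A_0r^\nu\psi((\cdot-x)/r)$, where $\psi$ is smooth, supported in the unit ball, and has $\psi(0)=1$. By Sobolev scaling the bump has norm at most $B/2$ when $\kappa$ is small.

For the perturbed function, every design outside the ball has gap at least $3\epsilon$. A reliable policy therefore misses the ball with probability at most $1/2$. The two functions agree outside the ball, so the probability of a miss is the same under $f$.

Next choose points $z_1,z_2,\dots$ greedily. The point $z_j$ minimizes $r$ among all $x$ with $\|x-z_i\|\ge5r(x)$ for every $i<j$. The process ends because $r$ is bounded below. At the end, each $x$ is within $5r(x)$ of a chosen point, and
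$$\|z_i-z_j\|\ge5\max\{r(z_i),r(z_j)\}\qquad(i\ne j).$$

Let $I$ be the random set of indices whose balls are visited. List their centers in order of first visit. By the separation, consecutive centers are at most $5/3$ times as far apart as the corresponding designs. So $x_0$ and these centers are joined by a tree of length at most $1+\frac53C_T$.

Take a minimum spanning tree of $x_0$ and all the $z_i$, rooted at $x_0$. Let $y_i$ be the length of the parent edge of $z_i$, as in the cost allocation of Bird (1976). Replacing the parent edges of $I$ by the previous tree keeps the graph connected. Minimality gives $\sum_{i\in I}y_i\le1+\frac53C_T$.

Taking expectations yields $\frac12\sum_iy_i\le1+\frac53\mathbb EC_T$. A walk around the spanning tree has length $2\sum_iy_i$ and is feasible for $\Lambda_{\kappa B}$. ∎

### 5.2 Stability of the Clairvoyant Length

The lower bound involves a small value of $A$, and our policy will involve a large one. Shrinking all radii by a constant factor could force new detours at every scale. We show that, near any point, this happens at only boundedly many scales.

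**Lemma 5.** *Let $\nu$ be regular and $K\ge1$. Let $p$ be a polynomial of degree at most $\lfloor\nu\rfloor$ in at most $d$ variables. Call a dyadic $r$ critical if some $z$ satisfies*
$$|z|\le Kr,\qquad|\nabla p(z)|\le Kr^{\nu-1},\qquad r^\nu/K\le p(z)\le Kr^\nu.$$
*The number of critical $r$ is bounded in terms of $d$, $\nu$ and $K$ alone.*

*Proof.* Constants in this proof depend only on $d,\nu,K$.

*The case $\nu<3$.* After a rotation, $p=c+\sum_i(\alpha_iz_i^2+\beta_iz_i)$. Fix a small $\eta>0$. Discard the scales at which some $|\alpha_i|r^{2-\nu}$ or $|\beta_i|r^{1-\nu}$ lies in $[\eta,1/\eta]$. There are boundedly many, because $\nu\ne1,2$.

At a remaining critical scale, let $I=\{i:|\alpha_i|r^{2-\nu}>1/\eta\}$.

- For $i\notin I$, the gradient bound gives $|\beta_i|\le3Kr^{\nu-1}$, and hence $|\beta_i|<\eta r^{\nu-1}$. So the $i$th term of $p(z)$ is $O(\eta r^\nu)$.
- For $i\in I$, the $i$th term equals $((\partial_ip(z))^2-\beta_i^2)/(4\alpha_i)=-\beta_i^2/(4\alpha_i)+O(\eta r^\nu)$.

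For small $\eta$, it follows that $c-\sum_{i\in I}\beta_i^2/(4\alpha_i)\asymp r^\nu$. Each of the at most $2^d$ sets $I$ allows boundedly many $r$.

*The case of irrational $\nu$.* The argument is in the spirit of Yomdin's (1983) quantitative Sard theorem. We use three facts about semialgebraic families (van den Dries, 1998):

- Projections are described by sign conditions on boundedly many polynomials of bounded degree.
- Semialgebraic selections exist.
- A one-variable semialgebraic function is $C^1$ and monotone on boundedly many intervals, which cover its domain up to finitely many points.

All these bounds are uniform in the coefficients of $p$. Define
$$D=\{(r,v)\in(0,\infty)^2:\ \exists z,\ |z|\le Kr,\ p(z)=v,\ r|\nabla p(z)|\le K^2v\}.$$
Suppose that the slice of $D$ at $r$ contains $[v_0,v_1]$. Select a witness $z(v)$ semialgebraically. Piecewise monotonicity gives $\int|z'(v)|\,dv=O(r)$. Differentiating $p(z(v))=v$ gives $1\le K^2v|z'(v)|/r$. Hence $\log(v_1/v_0)=O(1)$.

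For critical $r$, the slice contains a point comparable to $r^\nu$. So it also has a boundary point $v\asymp r^\nu$. Let $P=\sum c_{ij}r^iv^j$ be the product of the nonzero polynomials describing $D$. Then $P(r,v)=0$, so the two largest terms of $P$ are comparable:
$$|c_{ij}|r^{i+j\nu}\asymp|c_{kl}|r^{k+l\nu}\ne0.$$
The exponents differ because $\nu$ is irrational. Each of the boundedly many pairs of terms therefore allows boundedly many dyadic $r$. ∎

**Theorem 6.** *Let $\nu$ be regular and $0<a<A$. For all $f\in\mathcal F_B$ and $\epsilon>0$,*
$$\Lambda_A(f,\epsilon)=O(1+\Lambda_a(f,\epsilon)),$$
*where the constant also depends on $a$ and $A$.*

*Proof.* Put $G=\Delta+\epsilon$, and let $\Gamma\subset M$ be feasible for $\Lambda_a$. Adding length at most $2$, we may assume that $\Gamma$ has diameter $1$. Let $\mu$ be its length measure.

Call $y\in M$ a *violator* if $G(y)<A\operatorname{dist}(y,\Gamma)^\nu$. Its scale is the dyadic $r$ with $2r\le\operatorname{dist}(y,\Gamma)<4r$. Only finitely many scales occur. A violator of scale $r$ satisfies
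$$G(y)\le4^\nu Ar^\nu,\qquad G\ge ar^\nu\ \text{ on }\mathcal B(y,r)\cap M.\tag{4}$$

Let $Y_r$ be a maximal $(a/A)^{1/\nu}r$-separated set of violators of scale $r$. Add to $\Gamma$ a detour of length at most $8r$ to each point of each $Y_r$. By (4), the new path is feasible for $\Lambda_A$.

For $y\in Y_r$ we have $\mu(\mathcal B(y,5r))\ge r$, and for fixed $r$ these balls have bounded overlap. So the added length is
$$O\Big(\int\#\{r:\operatorname{dist}(u,Y_r)\le5r\}\,d\mu(u)\Big).$$
It remains to bound the integrand by a constant.

Fix $u$ and let $p=P_uG$. By Lemma 1, only $O(1)$ scales have $\omega_r>a/2$. Consider any other scale, and a point $y\in Y_r$ within $5r$ of $u$. With $K_0=4^\nu A+a$, (4) gives
$$p(y)\le K_0r^\nu,\qquad p\ge ar^\nu/2\ \text{ on }\mathcal B(y,r)\cap M.$$

Let $z$ minimize $p(x)+K_0r^{\nu-2}|x-y|^2$ over $\mathcal B(y,r)\cap M$. Comparing with $x=y$ gives $|z-y|<r$ and $ar^\nu/2\le p(z)\le K_0r^\nu$. Let $F$ be the face whose relative interior contains $z$. First-order optimality gives $|\nabla_Fp(z)|\le2K_0r^{\nu-1}$.

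Thus $r$ is critical for $p|_F$, with the origin at the projection of $u$ onto $F$ and with a constant $K$. Apply Lemma 5 to each face. ∎

### 5.3 The Cost of a Sweep

We use the light spanner theorem (Gottlieb, 2015). Every finite $Y\subset\mathbb R^d$ carries a graph of total length at most $c_d\operatorname{MST}(Y)$ in which any two points are joined by a path at most twice as long as their distance. Here $\operatorname{MST}$ denotes the length of a minimum spanning tree.

**Lemma 7.** *Put $A=4H(4\cdot9^dc_d)^\nu$. Then Sweep$(Q,t)$ ends at level at most $t$. It travels at most $c_1(\lambda_A(Q,t)+\ell)$, where $c_1$ depends only on $d$.*

*Proof.* A closed, unprobed point has $2U-L\le t$. For the first claim, it suffices to show that no point stays open.

Otherwise, take a point $x$ that is open at the end and has the least final value $r=r(x)$. Let $u$ be the last point probed in $\mathcal B(x,5r)$. From that probe on, every $z\in\mathcal B(x,2r)$ has $r(z)\le3r$. Later probes are farther than $3r$ from $z$, so neither $r(z)$ nor the status of $z$ changes again. Hence $x$ stays open and unblocked, with $\|x-u\|\le5r(x)$. Then $u$ could never have been popped, a contradiction.

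Let $Y=\{u_0,u_1,\dots\}$ list the probes in order. For $i\ge1$, let $r_i$ be the value of $r(u_i)$ just before $u_i$ is probed. The travel is at most $\ell+10\sum r_i$.

In a light spanner of $Y$, join $u_i$ to a nearest earlier point by a path of length at most $2r_i$. This path contains an edge $e_i=u_ju_l$ with $j\ge i>l$. When $u_i$ was chosen, $u_j$ was open and lay within $2r_i$ of $u_i$. Since $u_i$ was unblocked, $r(u_j)\ge r_i$ at that time. Therefore $r_i\le|e_i|\le2r_i$.

The points $u_i$ charged to a given edge $e$ lie within $2|e|$ of a fixed endpoint of $e$, and they are $|e|/2$-separated. There are at most $9^d$ of them. Hence
$$\sum r_i\le9^dc_d\operatorname{MST}(Y).$$

Let $\Gamma$ attain $\lambda_A(Q,t)$. The nearest earlier probe did not close $u_i$, so $t-g(u_i)\le4Hr_i^\nu$. This gives $\operatorname{dist}(u_i,\Gamma)\le r_i/(4\cdot9^dc_d)$. Visiting these points by detours from $\Gamma$, we obtain
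$$\operatorname{MST}(Y)\le\ell+|\Gamma|+\frac{\sum r_i}{2\cdot9^dc_d}.$$
The two displays give $\sum r_i\le2\cdot9^dc_d(\ell+|\Gamma|)$. ∎

In particular, a sweep with cap $h\ge\ell$ finishes whenever $\lambda_A(Q,t)\le h$.

### 5.4 The Cost of an Unknown Threshold

**Theorem 8.** *The constants in Algorithms 2 and 3 can be chosen, depending only on $d$, so that the following holds under (1). For every real $\theta$, Search$(M)$ reaches level at most $\theta$ after expected travel at most $\rho(1+7\lambda_{2A}(M,\theta))$.*

*Proof.* Constants hidden in this proof depend only on $d$. The *cost* $Z$ of a call is its travel until its level is at most $\theta$. While its level exceeds $\theta$, it can receive at most $Z/q+1$ turns of length $q$.

**Step 1: Localizing the benchmark.** Let $\Gamma$ attain $\lambda_{2A}(M,\theta)$, with length measure $\mu$. Write $2Q$ and $3Q$ for the closed concentric dilates of $Q$, and put $m(Q)=7\mu(3Q)$. Then
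$$\lambda_{2A}(Q,\theta)\le m(Q)+3\ell(Q),\qquad\sum_im(Q_i)\le4^dm(Q)\tag{5}$$
for every partition of $Q$ into equal subcubes $Q_i$.

The second bound follows from bounded overlap. For the first, start at the center of $Q$ and concatenate the maximal arcs of $\Gamma$ in $3Q$ that meet $2Q$. Each link costs at most $3\ell$. Unless $\Gamma\subset3Q$, each arc has length at least $\ell/2$. So the new path has length at most $7\mu(3Q)+3\ell$. It is at least as close as $\Gamma$ to every point of $Q$, because the center is within $\ell/2$ of all of them.

**Step 2: The induction.** Set $\rho=4^{d+5}\rho'$. We choose, in this order, $\delta$ small, $k_0$ large, $n$ large, and an integer $\rho'$ large. We take $k_0\ge2/\delta$, and so large that every Refine$_k$ with $k\ge k_0$ satisfies
$$2^k\ell\le q\le h\le\delta a_k\ell.\tag{6}$$
This is possible because $h\le2^{-k^2}4^{d(2k+1)}a_k\ell/\delta$.

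We prove the following two bounds by induction on the side of $Q$:
$$\text{(S)}\quad\mathbb EZ\le\rho\,(m(Q)+\ell)\ \text{ for Search}(Q),$$
$$\text{(R)}\quad\mathbb EZ\le\rho'(m(Q)+a_k\ell)\ \text{ for Refine}_k(Q),\ k\ge k_0.$$
The expectation in (R) includes the multipliers. Both bounds are trivial for a cube with at most one point, and hence for all small cubes.

**Step 3: Proof of (S).** Consider a round with $W\ge m(Q)+\ell$. We show that it reaches level $\theta$ with probability at least $3/4$.

Let $t_j$ be least with $\lambda_A(Q_j,t_j)\le h$. By (2), a pivot $Q_i$ produces $t\ge t_i$. By Lemma 7, every $Q_j\in I$ with $t_j\le t_i$ is then removed. So each repetition at least halves $|I|$ in expectation. After $N$ repetitions, $\mathbb P(|I|>n^2)\le n^{-2}$.

By (5), at most $2\cdot4^dn$ children have $m(Q_i)>h/2$. Each pivot is one of them with probability at most $2\cdot4^d/n$.

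Any other pivot has $m(Q_i)+3\ell(Q_i)\le h$. By (S) and Markov's inequality, its call reaches level $\theta$ with probability at least $1-n^{-1/2}$. In that case (2) and (5) give $t\le\theta$.

For large $n$, therefore, with probability at least $7/8$, every removed child has been swept to level at most $\theta$ and $|I|\le n^2$. Condition on this. If $n\ge a_{k_0}$ and $\rho'\ge n^2$, then (R) gives
$$\mathbb E\sum_{i\in I}(Z_i+\ell)\le\rho'\big(4^dW+a_{k_0}\ell/n\big)+n^2\ell\le2\cdot4^d\rho'W.$$
By Markov's inequality, the turns in line 2 suffice with probability at least $7/8$. This proves the claim.

Any round travels at most
$$\big(c(d,n)+N\rho/\sqrt n+2\cdot4^{d+2}\rho'\big)W\le\rho W/6,$$
where $c(d,n)W$ covers the sweeps and the moves between subcalls in line 1. The inequality holds once $n$, and then $\rho'$, are large.

Let $W^*$ be the first budget that is at least $m(Q)+\ell$, so $W^*\le2(m(Q)+\ell)$. Then
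$$\mathbb EZ\le\tfrac\rho6W^*\Big(1+\sum_{j\ge0}2^j4^{-j}\Big)\le\rho(m(Q)+\ell).$$

**Step 4: One call of Refine.** Fix $h$, and put
$$W_0=a_k\ell,\qquad\Psi(Q)=\sum_i\min\{m(Q_i),h\}.$$
Lines 1–3 do not use the results of line 4. Consider the rounds up to and including the first with $t\le\theta$. Let $D$ be the travel in lines 1–3 of these rounds. Let $I$ be the set of children abandoned in at least one of them. We claim that
$$\mathbb ED=O\big((1+\delta\rho)(\Psi(Q)+W_0)\big),\qquad\mathbb E\,h|I|=O(\Psi(Q)+W_0).\tag{7}$$

Let $Z_i'$ be the cost that scout $i$ would have if run without a limit. Put
$$W^\dagger=\frac1\delta\sum_{\text{scouts}}\Big(\min\{\lambda_{2A}(Q_i,\theta),h\}+\min\{Z_i'/\rho,h\}+\ell\Big).$$
If $W\ge W^\dagger$, line 1 has enough turns for every scout either to reach level $\theta$ or to travel $\rho h$. A scout that has not reached level $\theta$ then has $Z_i'/\rho\ge h$. By (2), the sum in line 2 at $\theta$ is at most $\delta W^\dagger$, and so $t\le\theta$.

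By (5), (S) and Jensen's inequality, $\mathbb EW^\dagger\le2\Psi(Q)+5W_0$. Since the budgets double, their sum over the rounds considered has expectation $O(\Psi(Q)+W_0)$.

To control the sweeps, put
$$\Phi(t)=\sum_i\min\{\lambda_A(Q_i,t),h\},$$
and let $\tilde\Phi(t)$ be the same sum over scouts. By (2), the threshold $t_W$ of the round with budget $W$ satisfies $\tilde\Phi(t_W)\le\delta W$.

Let $y\ge2W$, and suppose that $\Phi(t_W)>y$. Then $\tilde\Phi(t')\le\delta y/2$ at the deterministic point $t'=\max\{t:\Phi(t)\ge y\}$. The variable $\tilde\Phi(t')$ is a sum of independent terms in $[0,h]$, with mean at least $\delta y$. Chernoff's bound and (6) give
$$\mathbb P(\Phi(t_W)>y)\le e^{-\delta y/(8h)}\le e^{-y/(8W_0)}.$$
Hence $\sum_W\mathbb E(\Phi(t_W)-2W)_+=O(W_0)$, where the sum runs over all budgets.

By Lemma 7, lines 1–3 of a round travel $O((1+\delta\rho)W+\Phi(t_W))$, and they abandon at most $\Phi(t_W)/h$ children. Summing over the rounds proves (7).

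Until the call reaches level $\theta$, line 4 gives turns only to subcalls whose level exceeds $\theta$. Each turn costs at most $q+\ell$. With $Z_i$ the cost of Refine$_{k+1}(Q_i)$, (6) therefore gives
$$Z\le D+(1+2^{-k})\sum_{i\in I}(Z_i+q).\tag{8}$$

**Step 5: Proof of (R).** All nested Refine calls with index $j$ have the same side $\ell_j$ and the same cap $h_j$. Let $\mathcal S_k=\{Q\}$. Let $\mathcal S_{j+1}$ consist of those children $Q'$ of members of $\mathcal S_j$ that have $m(Q')>\delta h_j$.

We expand (8) along these cubes. The factors $1+2^{-j}$ multiply to less than $3$.

For any other child of a member of $\mathcal S_j$, the induction hypothesis bounds the expected cost by
$$\rho'(\delta h_j+a_{j+1}\ell_{j+1})\le2\delta\rho'h_j.$$
This cost is independent of $\xi_k,\dots,\xi_j$ and of the parent's set $I$. So we may condition on these multipliers and use (7). We obtain
$$\mathbb EZ=O(1+\delta\rho)\cdot\mathbb E\sum_{j\ge k}\sum_{Q'\in\mathcal S_j}\big(\Psi(Q')+a_j\ell_j\big).\tag{9}$$

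Let $V_j=\bigcup_{Q'\in\mathcal S_j}3Q'$. These sets decrease with $j$. Among the children of members of $\mathcal S_j$, at most $7^d|\mathcal S_{j+1}|$ have a triple that meets $V_{j+1}$. Each of these contributes at most $h_j$ to $\Psi$. The triples of the others lie in $V_j\setminus V_{j+1}$ and have bounded overlap. Hence
$$\sum_{Q'\in\mathcal S_j}\Psi(Q')=O\big(h_j|\mathcal S_{j+1}|+\mu(V_j)-\mu(V_{j+1})\big).$$
Since $a_{j+1}\ell_{j+1}\le h_j$, the double sum in (9) is
$$O\Big(m(Q)+a_k\ell+\sum_jh_j|\mathcal S_{j+1}|\Big).$$

The cap $h_j$ is uniform on $j^2$ values, each twice the previous one. For a fixed cube $Q'$, summing a geometric series gives
$$\mathbb E\big[h_j\mathbf 1\{\delta h_j<m(Q')\}\big]\le\frac{2m(Q')}{\delta j^2}.$$
We also have $\sum_{j\ge k_0}j^{-2}\le\delta$. Together with (5), this gives $\mathbb E\sum_jh_j|\mathcal S_{j+1}|=O(m(Q))$.

Thus $\mathbb EZ\le c(1+\delta\rho)(m(Q)+a_k\ell)$, where $c$ depends only on $d$. Choose $\delta$ with $c\,4^{d+5}\delta\le1/2$, and require $\rho'\ge2c$. This proves (R).

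The theorem is (S) with $Q=M$. ∎

### 5.5 Guarantees for BO

Fix a maximizer $x^*$, and let $F^*$ be the face whose relative interior contains it. Call a candidate family *$s$-good* if $x^*\in E_{F^*}$ and every point of every $E_F$ satisfies
$$\Delta\le4H_0s^\nu,\qquad|\nabla_Ff|\le2H_0s^{\nu-1}.$$
As before, the gradient condition is dropped when $\nu<1$. We take $H_0$ large enough that the initial family is $1$-good. Put $A'=\max(1,2^{\nu+2}A)$.

**Lemma 9.** *Fix the noise in the clean event. Run a stage of side $s$ on an $s'$-good family, where $w\le s\le s'$.*

1. *The output is $s$-good.*
2. *The expected travel is $O(\min\{1+\Lambda_{A'}(f,\epsilon),\,s^{1-d}\})$.*
3. *If $\nu<3$ and the stage probes $P$ cells, its regret is $O\big(s^{-2\nu}(Ps'^{\,\nu}+s^{\nu-d})\log T\big)$.*

*Proof.* (1) By (3), $|g(S)-\max_Sf|\le H_0s^\nu$. Hence $|\theta-f^*|\le H_0s^\nu$. A cell of $F^*$ containing $x^*$ therefore has $U\ge\theta-2H_0s^\nu$. The point $x^*$ passes both tests, because $\nabla_{F^*}f(x^*)=0$ when $\nu>1$. The bounds on the retained points follow from (3).

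(2) Let $\Gamma$ be feasible for $\Lambda_{A'}(f,\epsilon)$, and let $\Gamma_F$ be its projection onto $F$. Since $\epsilon=O(s^\nu)$, the best point $y$ of a cell $S$ of $F$ satisfies
$$A'\operatorname{dist}(y,\Gamma_F)^\nu\le\theta-g(S)+O(s^\nu).$$
So there is a constant $c_2$ with the following two properties.

- A cell whose center $u$ is farther than $c_2s$ from $\Gamma_F$ has $2A\operatorname{dist}(u,\Gamma_F)^\nu\le\theta-g(S)$.
- Every cell on the final path of the stage has its center within $c_2s$ of $\Gamma_F$, because it has $g\ge2U-\theta\ge\theta-4H_0s^\nu$.

There are $O(1+|\Gamma|/s)$ centers within $c_2s$ of $\Gamma_F$. Detours through all of them cost $O(1+|\Gamma|)$. After joining the faces, both $\lambda_{2A}(M,\theta)$ and the length of the final path are $O(1+|\Gamma|)$. Both are also $O(s^{1-d})$, by visiting every cell.

Now apply Theorem 8. A walk of length $D$ probes $O(1+D/s)$ distinct cells, so the motion inside cells adds only $O(1+D)$.

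(3) In each probed cell $S$, pick an input candidate. If $\nu>2$, let $\sigma_S$ be the largest absolute entry of the Hessian of $f|_F$ at that candidate. Otherwise let $\sigma_S=0$. Taylor's formula gives
$$\max_S\Delta=O(s'^{\,\nu}+\sigma_Ss^2).$$
Fix a large constant $c_3$. The cells with $\sigma_Ss^2\le c_3s'^{\,\nu}$ contribute $O(Ps'^{\,\nu})$ to $\sum_S\max_S\Delta$.

Group the other cells of a face by the dyadic $\sigma$ with $\sigma\le\sigma_S<2\sigma$. Then $\sigma\ge c_3s^{\nu-2}/2$ and $\sigma s\ge s'^{\,\nu-1}$. So $|\nabla_Ff|=O(\sigma s)$ throughout each cell of the group.

The Hessian is bounded and $(\nu-2)$-Hölder. Hence there is a dyadic $r\asymp\sigma^{1/(\nu-2)}$, with $s\le r\le1$, that has the following property. On each dyadic $r$-cube of $F$ containing a cell of the group, some fixed entry satisfies $|\partial_i\partial_jf|\ge\sigma/2$ throughout.

Inside such a cube, a line in direction $j$ meets the set $\{|\partial_if|=O(\sigma s)\}$ in length $O(s)$. So the group occupies a fraction $O(s/r)$ of the face. It contributes
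$$O\big(s^{-d}\cdot(s/r)\cdot\sigma s^2\big)=O(s^{3-d}r^{\nu-3}).$$
Since $\nu<3$ and $r\ge s$, the sum over groups is geometric and equals $O(s^{\nu-d})$. Finally, each cell uses $O(s^{-2\nu}\log T)$ experiments. ∎

**Theorem 10.** *Under Assumption 1 there is a constant $c_4$ such that the following holds whenever $T\ge2$ and*
$$c_4\big(\log^2T/T\big)^{\nu/(2\nu+d)}\le\epsilon\le1.$$

1. *If $\nu<3$, then for every $f\in\mathcal F_B$, Algorithm 4 satisfies*
$$\mathbb ER_T\le\epsilon T,\qquad\mathbb EC_T=O(1+\Lambda(f,\epsilon)).$$
2. *For any non-integer $\nu$, run one stage of side $w$ and then stay at a candidate. For every $f\in\mathcal F_B$, this policy satisfies*
$$\mathbb P(\Delta(x_T)>\epsilon)\le T^{-2},\qquad\mathbb EC_T=O(1+\Lambda_{A'}(f,\epsilon)).$$
*If $\nu$ is regular, $\Lambda_{A'}$ may be replaced by $\Lambda$.*

*Proof.* For large $c_4$ we have $w^{-d}\le T$. The complement of the clean event adds $O(1/T)$ to the expected regret and movement. So fix the noise in the clean event.

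For part 2, the stage uses $O(w^{-2\nu-d}\log T)$ experiments, which is less than $T$ for large $c_4$. Apply Lemma 9 and Theorem 6.

*Movement in part 1.* Given the past, iteration $j$ has expected travel $O(2^{j(d-1)})$. By Lemma 9 and Markov's inequality, its leap is abandoned with probability at most
$$O(1+\Lambda_{A'})\,2^{-j(d-1)}.$$
Let $j^*\ge1$ be the first index at which this bound is at most $2^{-d}$. Iteration $j^*+i$ is reached with probability at most $2^{-id}$. The total expected travel is therefore $O(2^{j^*(d-1)})=O(1+\Lambda_{A'})$. Theorem 6 replaces $\Lambda_{A'}$ by $\Lambda$.

*Regret in part 1.* A stage in line 1 has $s'=2s$ and $P=O(s^{-d})$. A stage in a leap has $P=O(2^{j(d-1)}/s)$ because of the travel limit. Since $\nu<3$ and $d\ge2$, it also has
$$(s'/s)^\nu=O(2^{\nu(J-j)/3})=O(2^{(J-j)(d-1)}).$$
In both cases $Ps'^{\,\nu}=O(w^{1-d}s^{\nu-1})$. By Lemma 9, every stage has regret $O(w^{-\nu-d}\log T)$.

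There are $O(\log T)$ stages. For large $c_4$, their total regret plus the contribution of the unclean event is at most $\epsilon T/2$. Staying at the final candidate costs at most $4H_0w^\nu T\le\epsilon T/2$. ∎

**Corollary 11 (Instance optimality).** *Let $\pi$ be a policy of Theorem 10, under the conditions stated there, and let $\nu$ be regular. Let $\pi'$ be any policy, with any horizon $T'$, that is $\epsilon$-reliable on $\mathcal F_B$. Then for every $f\in\mathcal F_{B/2}$,*
$$\mathbb E_f^\pi C_T=O\big(1+\mathbb E_f^{\pi'}C_{T'}\big).$$
*For the other non-integer $\nu$, the policy of part 2 satisfies this bound for all $f\in\mathcal F_B$, provided that $\pi'$ is $\epsilon$-reliable on $\mathcal F_{B'}$ with $B'=\max(2B,A'/\kappa)$.*

*Proof.* Combine Theorems 4, 6 and 10. For the second claim, apply Theorem 4 with $B'$ and use that $\Lambda_A$ is nondecreasing in $A$. ∎

The competitor $\pi'$ may be chosen after $f$ is known. Its only obligation is to remain reliable on the class.

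## 6 Examples

**Flat functions.** A path through a grid of mesh $\epsilon^{1/\nu}$ shows that $\Lambda(f,\epsilon)=O(\epsilon^{-(d-1)/\nu})$ for every $f$. For $f=0$, a tube of radius $\epsilon^{1/\nu}$ around the path must cover $M$. So $1+\Lambda(0,\epsilon)\asymp\epsilon^{-(d-1)/\nu}$.

For non-integer $\nu<3$, the smallest allowed $\epsilon$ therefore gives
$$\mathbb ER_T=\tilde O\big(T^{\frac{\nu+d}{2\nu+d}}\big),\qquad\mathbb EC_T=O\big(T^{\frac{d-1}{2\nu+d}}\big).$$
Movement is of lower order than regret in every dimension.

**Peaks and ridges.** Let $2<\nu<3$, and let $M^*$ be the set of maximizers of $f\in\mathcal F_{B/2}$. Suppose that $\Delta(x)\ge\alpha\operatorname{dist}(x,M^*)^2$ for some $\alpha>0$, and put $r_0=\alpha^{1/(\nu-2)}$. Then
$$\Delta(x)\ge\min\{\operatorname{dist}(x,M^*),r_0\}^\nu.$$
If $M^*$ lies on a curve of finite length, join that curve to a path through a grid of mesh $r_0$. The result is feasible for every $\epsilon$. Algorithm 4 then has near-minimax regret on the class, and its expected movement on $f$ stays bounded as $T\to\infty$.

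Conversely, suppose that policies with sublinear worst-case regret have bounded expected movement on $f$. Theorem 4 gives paths of bounded length that come arbitrarily close to all of $M^*$. By the Arzelà–Ascoli theorem, a subsequence converges to a curve of finite length containing $M^*$.

**Why counting cells is not enough.** In the previous example, suppose that $M^*$ is a curve of finite, positive length. At least a constant times $2^j$ dyadic cubes of side $2^{-j}$ meet it. Summing their sides over the scales down to $\epsilon^{1/\nu}$ gives $\Omega(\log(1/\epsilon))$. Touring the surviving cubes once per scale costs at least as much. The movement actually needed is bounded.

## 7 Conclusion and Discussion of Future Work

For the Matérn kernels with $\nu=1/2$, $3/2$ and $5/2$, the movement that a function in the half ball requires is, up to constants, the value of one traveling salesman problem with neighborhoods. A single policy attains this value on all these functions while keeping near-minimax regret.

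Several questions remain.

- For $\nu>3$ we control the final design, but not cumulative regret at the minimax rate. The obstacle is the regret of probing beside a steep ridge.
- For rational $\nu>3$ our comparison needs a larger ball, and integer $\nu$ is not covered.
- The regret guarantee is worst-case. Asking for instance-optimal regret as well may require more movement.
- The constants grow quickly with $d$, and the policies solve routing problems exactly. A practical version needs further work.
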